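\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hk}{\hat{\kappa}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Over-Approximation of Polynomial Fluid Models\\ with Guaranteed Tightness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The reachable set of a fluid model with uncertain time-varying rates can be
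enclosed by solving a family of Markov decision processes. The enclosure is
sound, but its slack can be as large as the deviation it bounds. We give an
over-approximation whose slack is chosen in advance. It applies to
mass-conserving models with polynomial rates of bounded degree and bounded
activity, a product of reaction speed and time horizon in which each parameter
shared between reactions is counted separately. If the rates and the initial
condition have relative uncertainty $\rho\le1$, a deterministic algorithm computes
sound bounds with slack at most $\xi\rho^2$ in time
$\exp(O(\xi^{-2}\log\xi^{-1}))$ times a fixed polynomial in $1/\rho$ and the size of
the model. To this end we a) show that all admissible reaction fluxes lie in one
$L^p$ ball whose radius does not depend on the dimension, and b) search this ball
with a tree of linear programs whose size does not depend on it either. The
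exponent $2$ of $\xi^{-1}$ cannot be lowered unless 3SAT with $m$ clauses can be
decided in time $\exp(O(m^{b}))$ for some $b<1$.
\end{abstract}

\section{Introduction}

A fluid model describes a large population of interacting agents by ordinary
differential equations (ODEs), with one variable for each agent state. Its rate
parameters are seldom known exactly and may change over time~\cite{BG}. To verify
such a model, one has to enclose all trajectories that these parameters allow.

Tschaikowski~\cite{T} obtained such enclosures by decoupling the nonlinear ODEs
into linear Kolmogorov equations with uncertain rates. His main theorem says that
$\Phi(\eps)\le\eps$ implies $\cE\le\eps$. Here $\cE$ is the maximal deviation from
the nominal trajectory, and $\Phi$ is evaluated by solving Markov decision
processes. The theorem does not bound $\eps-\cE$, and it does not promise that a
suitable $\eps$ exists. In Section~\ref{sec:idea} we give a model with two states
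in which every such $\eps$ is at least $2\cE$, however small the uncertainty is.

Other techniques obtain accuracy by refinement. Conservative
linearization~\cite{ASB} has a remainder that is quadratic in the size of the
enclosed set and reduces it by splitting the set. Arbitrary accuracy is attained
in~\cite{RZ}, by grid methods~\cite{MBT,RW}, and in the limit of a hierarchy of
semidefinite programs~\cite{HK}. Under strict convexity and invertibility
assumptions, \cite{LBP} approximates the convex hull of the reachable set with
explicit error bounds, using a cover of the unit sphere of the state space.
Finite-state mean-field control problems can also be approximated by decision
processes with finitely many agents, at a known rate~\cite{Ce}. To our knowledge,
none of these results guarantees a prescribed accuracy at a cost polynomial in the
dimension.

\emph{Contributions.} We prove such a guarantee for agent networks with polynomial
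rates, the class for which the procedure of~\cite{T} is automatic. Fix bounds on
the degree and on the activity (Definition~\ref{def:act}), and let $\rho\le 1$ be
the relative uncertainty. We replace the conclusion $\cE\le\eps$ by
\[
\cE\le\eps\le\cE+\xi\rho^2 ,
\]
where $\xi\in(0,1/2]$ is arbitrary. The algorithm is deterministic and always
succeeds. It runs in time $\exp(O(\xi^{-2}\log\xi^{-1}))\,(N/\rho)^{O(1)}$ on an
input of length $N$, and the degree of the polynomial depends only on the degree
of the rates. Since $\rho^2$ is the order of the linearization error, the slack
can be made any fixed fraction of that scale in polynomial time. The algorithm
also admits uncertain initial conditions, which~\cite{T} does not. It approximates
the $\ell^1$ distance from any polytope to the reachable set itself, which need
not be convex, and it returns a trajectory that shows the bound to be tight. We
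complement it with two reductions from 3SAT. They show that the exponent $2$ is
optimal under the hypothesis stated in the abstract, and that shared parameters
must be accounted for unless $\mathrm{P}=\mathrm{NP}$.

\emph{Related work on approximation schemes.} The closest methods come from dense
combinatorial optimization. Arora, Karger and Karpinski~\cite{AKK} linearize
polynomials with bounded coefficients by exhaustive sampling. In their scheme, and
in schemes for more general domains~\cite{KLP,BCCF}, the exponent of the dimension
grows with the accuracy. The weak regularity lemma of Frieze and Kannan~\cite{FK}
avoids this for dense matrices; a deterministic version of nearly optimal width is
given in~\cite{IV}, and an $L^p$ theory of regularity in~\cite{BCCZ}. These results
do not apply directly here. The terminal state of an ODE is not a polynomial of
bounded degree in the uncertainties, and the natural variables obey many nonconvex
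constraints and have no uniformly bounded density.

We use several known tools. They are the view of regularity as iterated
learning~\cite{TTV}, the $p$-norm potential~\cite{GLS}, greedy approximation in
Hilbert space after Maurey, Jones and Barron~\cite{Ba}, linearized exact
penalties~\cite{Fl}, and data processing for R\'enyi divergences~\cite{EH}. What is
new is the dimension-free description of the uncertain fluxes
(Proposition~\ref{prop:ball}), the extraction of a short list of search directions
from a dual solution (Proposition~\ref{prop:lp}), and the resulting theorem.

\emph{Paper outline.} Section~\ref{sec:idea} explains the problem and our approach
on an example. Section~\ref{sec:prelim} defines the models and discretizes time.
Section~\ref{sec:tech} states and proves the main theorem, and
Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:disc}
and~\ref{sec:concl} discuss the scope of the results and conclude.

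\emph{Notation.} The set of states is $\cS$, and $\Delta\subset\RE^\cS$ is the
probability simplex. Inequalities, moduli, products and powers of vectors are
taken entrywise, and $x^\pm=\max(\pm x,0)$. For $A\in\cS^q$ we write
$V^A=V_{A_1}\cdots V_{A_q}$ and $V^{\otimes q}=(V^A)_A$. The $\ell^1$ norm is
$\|\cdot\|_1$. For a probability vector $\nu$, the norm of $L^p(\nu)$ is
$\|\cdot\|_{\nu,p}$, and $\ip{g}{x}=\sum_\zeta\nu_\zeta g_\zeta x_\zeta$.

\section{The Main Idea on an Example}\label{sec:idea}

Consider the reactions $S\to I$ and $I+I\to S+I$ with rates $(1+u(t))V_S$ and
$2V_I^2$. Let $V(0)=(1/2,1/2)$ and $|u(t)|\le\rho\le1/10$. The nominal trajectory
is constant, and $x=V_I-1/2$ solves
\[
\dot x=u/2-(3+u+2x)x .
\]
The interval $|x|\le\rho/5$ is invariant, so $\cE_I(t)\le\rho/5$ for all $t$.

\emph{\textbf{Problem to solve.}} The technique of~\cite{T} replaces $V_I$ in the
rate of a single agent by $1/2+u_I$, where $|u_I|\le\eps_I$. This gives
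\[
\dot\pi_I=(1+u)(1-\pi_I)-(1+2u_I)\pi_I ,
\]
and $\Phi_I(\eps)$ is the maximal value of $|\pi_I-1/2|$. Suppose that
$\Phi(\eps)\le\eps$, and take $u=\rho$ and $u_I=-\eps_I$. Then $x=\pi_I-1/2$
satisfies $0\le x\le\eps_I$, so
\[
\dot x=\rho/2-(1+\rho)x+(\eps_I-x)+2\eps_Ix\ \ge\ \rho/2-(1+\rho)x .
\]
Hence $\eps_I(t)\ge\rho(1-e^{-t})/(2+2\rho)\ge2\rho/5\ge 2\cE_I(t)$ for $t\ge3$.
Decoupling has turned a negative feedback into a positive one. We want to remove
this loss without subdividing the state space.

\emph{\textbf{First step: fluxes.}} We divide time into short cells and take as
variables the amounts $f_{j,l}$ by which reaction $j$ fires in cell $l$.
Concentrations are linear in these fluxes. The dynamics become constraints that
compare each flux with a polynomial of the concentrations, and a small total
violation can be repaired at a proportional cost.

\emph{\textbf{Second step: a reference measure.}} Let $\nu$ be, roughly, the
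normalized nominal flux. For a suitable $p>1$, every admissible flux differs from
the nominal one by a density of norm $O(\rho)$ in $L^p(\nu)$. Neither $p$ nor the
implied constant depends on the number of states.

\emph{\textbf{Third step: search.}} Linearizing the constraints at a guess gives a
linear program. Its dual solution yields a short list of bounded test vectors.
Either the value of the program is nearly optimal, or one of the tests separates
the guess from an optimal flux. We try a step along each test. A potential
function shows that $O(\xi^{-2})$ correct steps suffice.

\section{Technical Preliminaries}\label{sec:prelim}

\begin{definition}
A \emph{polynomial agent network} (AN) of degree $q$ has finite sets of states
$\cS$, parameters $\mathcal K$ and reactions $J$. Reaction $j$ has a parameter
$\alpha(j)\in\mathcal K$, a nonzero vector $s_j\in\mathbb Z^\cS$ with
$\sum_Bs_{j,B}=0$ and $\|s_j\|_1\le2q$, and a nonzero polynomial $\theta_j$ of
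degree at most $q$. We require that $\theta_j\ge0$ on $\Delta$ and that $V_B$
divides $\theta_j$ whenever $s_{j,B}<0$. The dynamics are
\begin{equation}\label{eq:ode}
\dot V(t)=\sum_{j\in J}s_j\,\kappa_{\alpha(j)}(t)\,\theta_j(V(t)),\qquad V(0)=v .
\end{equation}
\end{definition}

Every AN of~\cite{T} with polynomial rates has this form once its total mass is
scaled to one. Its rates are linear in $\kappa$, so each reaction splits into
reactions with one parameter. The $\theta_j$ may have negative coefficients.

\begin{definition}
An \emph{uncertainty of relative size $\rho\in(0,1]$} consists of functions
$\hk_\alpha,\delta_\alpha$ on $[0,T]$ with $0\le\delta_\alpha\le\rho\hk_\alpha$, a
point $\hat v\in\Delta$, and a polytope $\cV\subseteq\Delta$ that contains $\hat v$
and satisfies $|v-\hat v|\le\rho\hat v$ for all $v\in\cV$. A pair $(v,\kappa)$ is
\emph{admissible} if $v\in\cV$, $\kappa$ is measurable and $|\kappa-\hk|\le\delta$.
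With $V^{v,\kappa}$ the solution of~\eqref{eq:ode}, we set
\[
\cR(t)=\{V^{v,\kappa}(t):(v,\kappa)\text{ admissible}\},\qquad
\cE_B(t)=\sup_{V\in\cR(t)}|V_B-V_B^{\hat v,\hk}(t)| .
\]
\end{definition}

A parameter is \emph{private} if it occurs in one reaction and \emph{shared} if it
occurs in several. A parameter with $\delta_\alpha\equiv0$ can be duplicated and so
counts as private. Let $J_0$ be the set of reactions with a private parameter, and
let $J_\alpha$ be the set of reactions with parameter $\alpha$.

\begin{definition}\label{def:act}
Write $[\mathfrak m]\theta_j$ for the coefficient of a monomial $\mathfrak m$, and
for $J'\subseteq J$ let
\[
\lambda(J')=\sup_{t\le T}\max_{\mathfrak m}\sum_{j\in J'}
\hk_{\alpha(j)}(t)\,\big|[\mathfrak m]\theta_j\big| .
\]
The \emph{activity} is
$T\big(\lambda(J_0)+\sum_{\alpha\text{ shared}}\lambda(J_\alpha)\big)$.
\end{definition}

The activity involves a maximum over monomials and not a sum, so it can stay
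bounded as the network grows. With $m$ shared parameters it is at most
$(m+1)T\lambda(J)$.

\begin{example}
The multi-class SIRS model of~\cite{T} has the reactions $S_a+I_b\to I_a+I_b$,
$I_a\to R_a$ and $R_a\to S_a$, each with a private parameter. Every monomial occurs
once. If the total mass is one and all nominal rates are at most $\lambda$, the
activity is at most $\lambda T$ for any number of classes.
\end{example}

From now on we fix $q$ and an integer bound $\Lambda\ge1$ on the activity. The
symbols $C,C_1,C_2,\dots$ denote constants that depend only on $q$ and $\Lambda$.
All input data are rational, polytopes are given by inequalities, and $\hk$ and
$\delta$ are piecewise polynomial. We write $N$ for the length of the input.
``Polynomial time'' refers to bit operations and to a polynomial whose degree
depends only on $q$.

\emph{Homogeneous form.} Write each monomial as a list of states in a fixed order,
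and multiply a monomial of degree $d$ by $(\sum_BV_B)^{q-d}$. This does not change
$\theta_j$ on $\Delta$, and from now on $\theta_j$ denotes the result,
$\theta_j(V)=\sum_{A\in\cS^q}c_{j,A}V^A$. Here $c_{j,A}$ is the sum of the
coefficients of the at most $q$ monomials that are prefixes of $A$. Therefore
\begin{equation}\label{eq:hom}
\sum_j\hk_{\alpha(j)}(t)|c_{j,A}|\le q\Lambda/T,\qquad
c_{j,A}\ne0,\ s_{j,B}<0\ \Longrightarrow\ B\text{ occurs in }A .
\end{equation}
We rescale each shared parameter, and inversely its polynomials, so that the
original coefficients satisfy
$\max_{\mathfrak m}\sum_{j\in J_\alpha}|[\mathfrak m]\theta_j|=1$. Then
\begin{equation}\label{eq:shared}
\sum_{j\in J_\alpha}|c_{j,A}|\le q\quad(\alpha\text{ shared}),\qquad
\sum_{\alpha\text{ shared}}\hk_\alpha(t)\le\Lambda/T .
\end{equation}

\emph{Euler trajectories.} Fix $\hat t\in(0,T]$ and divide $[0,\hat t]$ into
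$L\ge4q^3\Lambda$ equal cells, numbered $0,\dots,L-1$. Put
\[
h=q\Lambda/L,\qquad\gamma=2q^2h\le1/2,\qquad\Gamma=e^{4q^3\Lambda}.
\]
Let $\hat a_{\alpha,l}$ be the integral of $\hk_\alpha$ over cell $l$. Let
$I_{\alpha,l}$ be the interval with center $\hat a_{\alpha,l}$ whose radius is the
integral of $\delta_\alpha$ over that cell. The cell integrals of admissible
$\kappa$ are exactly the arrays $a\in\prod I_{\alpha,l}$: any such array is realized
by taking $\kappa_\alpha-\hk_\alpha$ to be a constant multiple of $\delta_\alpha$
on each cell. We abbreviate $a_{\alpha(j),l}$ to $a_{j,l}$. Then
\begin{equation}\label{eq:step}
|a_{j,l}-\hat a_{j,l}|\le\rho\hat a_{j,l},\qquad\sum_j\hat a_{j,l}|c_{j,A}|\le h .
\end{equation}
The \emph{Euler trajectory} of $v\in\cV$ and $a\in\prod I_{\alpha,l}$ is
\begin{equation}\label{eq:euler}
W_0=v,\qquad f_{j,l}=a_{j,l}\theta_j(W_l),\qquad W_{l+1}=W_l+\sum_js_jf_{j,l}.
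\end{equation}

\begin{proposition}\label{prop:euler}
\begin{itemize}
\item[(a)] Euler trajectories and admissible solutions of~\eqref{eq:ode} stay in
$\Delta$. The latter satisfy $\|\dot V\|_1\le4q^2\Lambda/T$.
\item[(b)] If $W'_0,\dots,W'_L\in\Delta$ satisfy the initial condition and the
recursion~\eqref{eq:euler} up to errors whose $\ell^1$ norms sum to $\epsilon$,
then $\|W'_l-W_l\|_1\le\Gamma\epsilon$ for all $l$.
\item[(c)] If $a$ consists of the cell integrals of $\kappa$, then
$\|V^{v,\kappa}(\hat t)-W_L\|_1\le16q^5\Lambda^2\Gamma/L$.
\end{itemize}
\end{proposition}

\begin{proof}
Both dynamics preserve the total mass. For $W\in\Delta$, the sum of $W^A$ over the
tuples $A$ containing $B$ is at most $qW_B$. Since $s_{j,B}^-\le q$ and
$\theta_j\ge0$, \eqref{eq:hom} and~\eqref{eq:step} give
$W_{l+1,B}\ge(1-\gamma)W_{l,B}$. In the same way the vector field is nonnegative in
coordinate $B$ on the face $V_B=0$ of $\Delta$, so $\Delta$ is invariant. The speed
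bound follows from~\eqref{eq:hom}.

On $\Delta$ we have $\|V^{\otimes q}-W^{\otimes q}\|_1\le q\|V-W\|_1$. Each Euler
step is therefore $(1+4q^2h)$-Lipschitz, and $(1+4q^2h)^L\le\Gamma$ gives (b).
Within one cell a solution moves by at most $4qh$. Its values at the grid points
thus violate each step by at most $2q\cdot2h\cdot q\cdot4qh=16q^3h^2$, and (b)
gives (c).
\end{proof}

\section{Over-Approximation Technique}\label{sec:tech}

An \emph{observable} is a concave function $\varphi:\Delta\to\RE$ that is
$1$-Lipschitz for $\|\cdot\|_1$. It is given as the value of a rational linear
maximization problem whose right-hand side depends affinely on $V$. Examples are
$\pm V_B$, any linear function with coefficients in $[-1,1]$, and minus the
$\ell^1$ distance to a polytope.

\begin{theorem}\label{thm:main}
Fix $q$ and $\Lambda$. There is a deterministic algorithm with the following
property. Its input is a polynomial AN of degree $q$ and activity at most $\Lambda$
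with an uncertainty of relative size $\rho\in(0,1]$, a time $\hat t\in(0,T]$, an
observable $\varphi$ and a number $\xi\in(0,1/2]$. It returns a rational $U$ and an
admissible pair $(v,\kappa)$ such that
\[
\sup_{V\in\cR(\hat t)}\varphi(V)\ \le\ U\ \le\
\varphi\big(V^{v,\kappa}(\hat t)\big)+\xi\rho^2 .
\]
Its running time is at most
\begin{equation}\label{eq:time}
\exp\big(C\xi^{-2}\log\xi^{-1}\big)\,(N/\rho)^{c},
\end{equation}
where $C$ depends only on $q$ and $\Lambda$, and $c$ only on $q$.
\end{theorem}

\begin{corollary}\label{cor:main}
Under the same assumptions, each of the following can be done in time of the
form~\eqref{eq:time}.
\begin{itemize}
\item[(a)] Compute a piecewise constant function $\eps$ with
$\cE\le\eps\le\cE+\xi\rho^2$ on $[0,T]$.
\item[(b)] Given a nonempty polytope $\mathcal B$, either certify that
$\cR(\hat t)\cap\mathcal B=\emptyset$ or return an admissible trajectory whose
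$\ell^1$ distance to $\mathcal B$ at time $\hat t$ is at most $\xi\rho^2$.
\end{itemize}
\end{corollary}

When $\mathcal B$ is a point, (b) is an approximate membership test for
$\cR(\hat t)$. Both statements are proved in Section~\ref{sec:proof}, after the
three steps of Section~\ref{sec:idea} have been carried out.

\subsection{Flux Vectors}

The \emph{flux vector} of an Euler trajectory is
\[
y=\big(v,\ (f_{j,l})_{j,l},\ (a_{\alpha,l})_{\alpha\text{ shared},\,l}\big)\in\RE^Z,
\]
where $Z$ denotes the set of these coordinates. Let $\cY$ be the compact set of all
flux vectors. For arbitrary $y\in\RE^Z$ define the linear maps
\[
V_l(y)=v+\sum_{l'<l}\sum_js_jf_{j,l'},\qquad\text{so that}\quad
\|V_l(y)\|_1\le2q\|y\|_1 .
\]
Let $P_0$ be the polyhedron defined by $v\in\cV$, by $a_{\alpha,l}\in I_{\alpha,l}$
for shared $\alpha$, and by $V_l(y)\ge0$ for $0\le l\le L$. On $P_0$ we have
$V_l(y)\in\Delta$.

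If $\alpha(j)$ is private, let $\underline a_{j,l}\le\overline a_{j,l}$ be the
endpoints of $I_{\alpha(j),l}$. If it is shared, let both symbols denote the
coordinate $a_{\alpha(j),l}$ of $y$. Let $(G_i)_i$ be the family of all polynomials
\[
f_{j,l}-\overline a_{j,l}\,\theta_j(V_l(y)),\qquad
\underline a_{j,l}\,\theta_j(V_l(y))-f_{j,l}.
\]
They have degree at most $q+1$. Every $y\in\cY$ lies in $P_0$ and satisfies
$G_i(y)\le0$ for all $i$. Put $M=\lceil2q\Gamma\rceil$.

\begin{lemma}\label{lem:repair}
From a rational $y\in P_0$ one can compute in polynomial time a pair $(v,a)$ whose
Euler trajectory satisfies $\|W_L-V_L(y)\|_1\le M\sum_iG_i(y)^+$.
\end{lemma}

\begin{proof}
Keep $v$ and the shared parameters. For each private parameter choose
$a_{j,l}\in I_{\alpha(j),l}$ to minimize $|f_{j,l}-a_{j,l}\theta_j(V_l(y))|$.
Since $\theta_j(V_l(y))\ge0$, these errors sum over all $j$ and $l$ to
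$\sum_iG_i(y)^+$. Apply Proposition~\ref{prop:euler}(b) to $W'_l=V_l(y)$.
\end{proof}

The next bound holds for the sum over all constraints, however many there are.

\begin{lemma}\label{lem:deriv}
Let $R\ge1$, $\|y\|_1\le R$, $2\le d\le q+1$ and $\zeta_1,\dots,\zeta_d\in Z$. Then
\[
\sum_i|\partial_{\zeta_1}\cdots\partial_{\zeta_d}G_i(y)|
\le2q\,(2q^2R)^q\,(2\Lambda+R+q+1).
\]
\end{lemma}

\begin{proof}
By the product rule, every partial derivative of $V_l(y)^{\otimes q}$, including
that of order zero, has $\ell^1$ norm at most $D=(2q^2R)^q$. The terms $f_{j,l}$
disappear because $d\ge2$. By~\eqref{eq:step}, the reactions with private
parameters contribute at most $2\cdot L\cdot2h\cdot D=4q\Lambda D$.

For a shared parameter, apply the product rule to $a_{\alpha,l}\theta_j(V_l(y))$
and use~\eqref{eq:shared}. The terms in which $a_{\alpha,l}$ is not differentiated
contribute at most $2qD\sum_{\alpha,l}|a_{\alpha,l}|\le2qDR$. Each of the $d$
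derivatives acts on the factor $a_{\alpha,l}$ for at most one pair $(\alpha,l)$, so
the other terms contribute at most $2qDd$.
\end{proof}

\subsection{A Reference Measure}

Let $r$ be the least even integer with $r-1\ge(q+1)e^{4q^4\Lambda}$, and let
$p=r/(r-1)$ be its conjugate exponent.

\begin{proposition}\label{prop:ball}
There is an integer $C_1$ such that, in time polynomial in $N$ and $L$, one can
compute a positive rational probability vector $\nu$ on $Z$ and a rational
$y^\circ$ with $\|y^\circ\|_1\le C_1$, for which every $y\in\cY$ has the form
\[
y=y(z):=y^\circ+C_1\rho\,\nu z\qquad\text{with}\quad\|z\|_{\nu,p}\le1 .
\]
\end{proposition}

\begin{proof}
For vectors $x$ and $\mu\ge0$ let $\Xi(x|\mu)=\sum_i|x_i|^p\mu_i^{1-p}$. A term with
$\mu_i=0$ is $0$ if $x_i=0$ and $\infty$ otherwise. Where it is finite,
$\|x\|_{[\mu]}=\Xi(x|\mu)^{1/p}$ is a norm in $x$. It increases with $|x|$,
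decreases with $\mu$, and is multiplicative under tensor products. Each term of
$\Xi$ is convex and positively homogeneous in $(x_i,\mu_i)$, and hence subadditive:
\begin{equation}\label{eq:sub}
\Xi\Big(\sum_kx^{(k)}\Big|\sum_k\mu^{(k)}\Big)\le\sum_k\Xi(x^{(k)}|\mu^{(k)}).
\end{equation}

\emph{Step 1: a dominating chain.} For a cell $l$, a tuple $A\in\cS^q$ and a state
$B$, put
\[
\Pi(A,B)=\frac{|\{i:A_i=B\}|}{q},\qquad
F_l^\pm(A,B)=\frac1\gamma\sum_j\hat a_{j,l}|c_{j,A}|s^\pm_{j,B},\qquad
Q_l=\Pi+F_l^+-F_l^- .
\]
If $B$ does not occur in $A$, then $F_l^-(A,B)=0$ by~\eqref{eq:hom}. Otherwise
$F_l^-(A,B)\le qh/\gamma=1/(2q)$. Thus $F_l^-\le\Pi/2$. It follows that $Q_l$ is a
stochastic matrix and that
\begin{equation}\label{eq:Q}
F_l^++F_l^-\le Q_l,\qquad0\le\Pi-2F_l^-\le\Pi+2F_l^+\le2Q_l .
\end{equation}
Define $\mu_0=\hat v$ and $\mu_{l+1}=(1-\gamma)\mu_l+\gamma\mu_l^{\otimes q}Q_l$.
Since $V^{\otimes q}\Pi=V$ on $\Delta$, this is the nominal Euler trajectory for
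the polynomials $\bar\theta_j(V)=\sum_A|c_{j,A}|V^A$.

\emph{Step 2: all trajectories are bounded.} Let $W$ be any Euler trajectory. Write
$\theta_j(W_l)=\chi_{j,l}\bar\theta_j(W_l)$ with $\chi_{j,l}\in[0,1]$. Then
$W_{l+1}=(1-\gamma)W_l+\gamma W_l^{\otimes q}K_l$, where
\[
K_l(A,B)=\Pi(A,B)+\frac1\gamma\sum_ja_{j,l}\chi_{j,l}|c_{j,A}|s_{j,B}.
\]
The rows of $K_l$ sum to one, and $0\le K_l\le2Q_l$ by~\eqref{eq:Q}. Hence
$\Xi(K_l(A,\cdot)|Q_l(A,\cdot))\le2^{p-1}$. Put $\sigma_l=\Xi(W_l|\mu_l)$, which is
at least one by Jensen's inequality. By~\eqref{eq:sub},
\[
\sigma_{l+1}\le(1-\gamma)\sigma_l+\gamma2^{p-1}\sigma_l^q,\qquad
\sigma_0\le2^{p-1}\le p .
\]
Let $u_l=p-1+q(\sigma_l-1)$. As long as $u_l\le1$ we have
$2^{p-1}\sigma_l^q\le e^{u_l}\le\sigma_l+2u_l$, and so
$u_{l+1}\le(1+2q\gamma)u_l$. Since $2q\gamma L=4q^4\Lambda$, induction gives
\[
u_l\le(q+1)(p-1)e^{4q^4\Lambda}\le1\qquad(l\le L)
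\]
by the choice of $r$. Consequently $\|W_l\|_{[\mu_l]}\le1+1/q$, and a product of at
most $q$ such norms is at most $3$.

\emph{Step 3: deviations have order $\rho$.} Let $\hat W$, $\hat f$ and $\hat y$
belong to the nominal pair $(\hat v,\hat a)$. Put
\[
e_l=\|W_l-\hat W_l\|_{[\mu_l]},\qquad b_l=e_l^p+\rho^p,\qquad
X_l=2|W_l^{\otimes q}-\hat W_l^{\otimes q}|+\rho\hat W_l^{\otimes q}.
\]
By telescoping and Step 2, $\|X_l\|_{[\mu_l^{\otimes q}]}\le6qe_l+3\rho$. As
$p\le2$, this gives $\Xi(X_l|\mu_l^{\otimes q})\le72q^2b_l$. By~\eqref{eq:step},
\begin{equation}\label{eq:fdiff}
|f_{j,l}-\hat f_{j,l}|\le\sum_A\hat a_{j,l}|c_{j,A}|X_{l,A}.
\end{equation}
Together with~\eqref{eq:Q}, this yields
$|W_{l+1}-\hat W_{l+1}|\le|W_l-\hat W_l|+\gamma X_lQ_l$. Applying~\eqref{eq:sub}
once more,
\[
e_{l+1}^p\le(1-\gamma)^{1-p}e_l^p+\gamma\,\Xi(X_l|\mu_l^{\otimes q})
\le(1+2\gamma)e_l^p+72q^2\gamma b_l .
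\]
So $b_{l+1}\le(1+74q^2\gamma)b_l$. Since $b_0\le2\rho^p$ and
$\gamma L=2q^3\Lambda$, we get $b_l\le C\rho^p$ for all $l$.

Let $\bar f_{j,l}=\hat a_{j,l}\bar\theta_j(\mu_l)$. From~\eqref{eq:fdiff},
\eqref{eq:sub} and~\eqref{eq:step},
\[
\Xi(f-\hat f|\bar f)\le\sum_lh\,\Xi(X_l|\mu_l^{\otimes q})\le C\rho^p .
\]
The coordinates $v$ contribute at most $\rho^p$ relative to $\hat v$. The shared
parameters contribute at most $\Lambda\rho^p$ relative to $\hat a$,
by~\eqref{eq:shared}. Hence
$\bar y=(\hat v,\bar f,(\hat a_{\alpha,l})_{\alpha\text{ shared},\,l})$ satisfies
$\|y-\hat y\|_{[\bar y]}\le C\rho$ for all $y\in\cY$. Both $\|\bar y\|_1$ and
$\|\hat y\|_1$ are at most $1+(q+1)\Lambda$.

\emph{Step 4: rounding.} Compute rational approximations $y^\circ$ of $\hat y$ and
$\tilde y$ of $\bar y$ with entrywise error at most $\rho/|Z|$. To do so, run the
two Euler schemes and round each iterate to a dyadic point of $\Delta$. The proof
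of Proposition~\ref{prop:euler}(b) applies to both schemes, so $O(\log(C|Z|L/\rho))$
bits per coordinate suffice.

The vector $\mu=\tilde y+2/|Z|$ satisfies $\mu\ge\bar y+1/|Z|$ and $\|\mu\|_1\le C$.
Thus $|\hat y-y^\circ|\le\rho\mu$, and $\|y-y^\circ\|_{[\mu]}\le C\rho$ on $\cY$.
Take $\nu=\mu/\|\mu\|_1$ and use
$\|x/\nu\|_{\nu,p}=\|\mu\|_1^{1-1/p}\|x\|_{[\mu]}$.
\end{proof}

\subsection{Linear Programs and Tests}

Fix an integer $k\ge2$. A \emph{test} is a vector in $[-1,1]^Z$ whose entries are
multiples of $1/k$. We first replace a large family of bounded vectors by a list of
tests whose length does not depend on $|Z|$.

\begin{lemma}\label{lem:select}
Let $(g_\omega)$ be a finite family of rational vectors in $[-1,1]^Z$, and let
$\omega$ be random with a given rational law. In time $k^C$ times a fixed
polynomial in the size of these data, one can compute $s=k^{2r^2}$ tests
$g_1,\dots,g_s$ such that, for all $x\in\RE^Z$,
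\[
\big(\EE\ip{g_\omega}{x}^r\big)^{1/r}\le\max_i|\ip{g_i}{x}|+\frac4k\|x\|_{\nu,p}.
\]
\end{lemma}

\begin{proof}
The vectors $\psi_\omega=g_\omega^{\otimes r}$ have norm at most one in
$L^2(\nu^{\otimes r})$. Let $\bar\psi$ be their mean. Choose
$\omega_1,\dots,\omega_s$ in turn, each time minimizing the squared norm of the
partial sum $\sum_i(\psi_{\omega_i}-\bar\psi)$. This needs only the inner products
$\ip{g_\omega}{g_{\omega'}}^r$. A random choice increases the squared norm by at
most one on average, so the greedy choice increases it by at most one. Hence the
average of the $\psi_{\omega_i}$ is within $s^{-1/2}$ of $\bar\psi$. Pairing with
$x^{\otimes r}$ and taking $r$-th roots gives
\[
\big(\EE\ip{g_\omega}{x}^r\big)^{1/r}\le
\max_i|\ip{g_{\omega_i}}{x}|+k^{-r}\|x\|_{\nu,2}.
\]
Now let $\|x\|_{\nu,p}=1$, and obtain $x'$ from $x$ by setting to zero all entries
of modulus above $k^{r-1}$. Then $\|x'\|_{\nu,2}\le k^{r-1}$ and
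$\|x-x'\|_{\nu,1}\le k^{-(r-1)(p-1)}=1/k$. Apply the last display to $x'$. Its error
term is at most $1/k$, and replacing $x'$ by $x$ costs at most $1/k$ on each side.
Rounding each $g_{\omega_i}$ to a test $g_i$ costs at most a further $1/k$.
\end{proof}

An \emph{anchor} is a rational $\bar z\in\RE^Z$ with $\|\bar z\|_{\nu,p}\le r$. It
satisfies $\|y(\bar z)\|_1\le C_1(r+1)$, but $y(\bar z)$ need not lie in $P_0$.
With $x=z-\bar z$, Taylor expansion at $\bar z$ gives
\[
G_i(y(z))=\ell_i(z)+R_i(x),\qquad
R_i(x)=\sum_{d=2}^{q+1}\ \sum_{\zeta\in Z^d}T_{i,\zeta}
\prod_{e=1}^d\nu_{\zeta_e}x_{\zeta_e}.
\]
Here $\ell_i$ is affine and
$T_{i,\zeta}=(C_1\rho)^d\,\partial_{\zeta_1}\cdots\partial_{\zeta_d}G_i(y(\bar z))/d!$.
By Lemma~\ref{lem:deriv} and $\rho\le1$, there is an integer $C_2$ with
\begin{equation}\label{eq:T}
\sum_i|T_{i,\zeta}|\le C_2\rho^2\qquad\text{for all anchors and all }\zeta .
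\end{equation}
Put $C_3=MC_2\,q(r+1)^q$ and $\beta=C_3\rho^2$. The polytope
$P=\{z:y(z)\in P_0,\ \|z\|_{\nu,1}\le1\}$ contains every $z$ with $y(z)\in\cY$, by
Proposition~\ref{prop:ball}. To the anchor we attach the linear program
\begin{equation}\label{eq:lp}
\val(\bar z)=\max_{z\in P}\Big\{\varphi\big(V_L(y(z))\big)
-M\sum_i\ell_i(z)^+-\beta\|z-\bar z\|_{\nu,1}\Big\}.
\end{equation}
Optimal primal and dual solutions of a rational linear program can be found in
polynomial time~\cite{Sch}.

\begin{proposition}\label{prop:lp}
For every anchor $\bar z$ the following objects can be computed in time $k^C$ times
a polynomial in $N$, $L$ and the size of $\bar z$.
\begin{itemize}
\item[(a)] A pair $(v,a)$ whose Euler trajectory satisfies
$\varphi(W_L)\ge\val(\bar z)$.
\item[(b)] A list $\cG(\bar z)$ of at most $2+2qk^{2r^2}$ tests such that every $z$
with $y(z)\in\cY$ satisfies
\[
\varphi\big(V_L(y(z))\big)\le\val(\bar z)
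+\beta\Big(2\max_{g\in\cG(\bar z)}\ip{g}{z-\bar z}+\frac{5(r+1)}k\Big).
\]
\end{itemize}
\end{proposition}

\begin{proof}
(a) Let $z$ be optimal in~\eqref{eq:lp} and let $x=z-\bar z$. Then
$\|x\|_{\nu,1}\le r+1$, so~\eqref{eq:T} gives
\[
M\sum_i|R_i(x)|\le MC_2\rho^2\sum_{d=2}^{q+1}\|x\|_{\nu,1}^d\le\beta\|x\|_{\nu,1}.
\]
Hence $\varphi(V_L(y(z)))-M\sum_iG_i(y(z))^+\ge\val(\bar z)$. The claim follows
from Lemma~\ref{lem:repair}, because $\varphi$ is $1$-Lipschitz.

(b) Take optimal dual multipliers for the constraints that express the positive
parts and the absolute values in~\eqref{eq:lp}. They give numbers $\tau_i\in[0,1]$
and a vector $g_0\in[-1,1]^Z$ such that, for all $z\in P$,
\[
\varphi\big(V_L(y(z))\big)-M\sum_i\tau_i\ell_i(z)-\beta\ip{g_0}{z-\bar z}
\le\val(\bar z).
\]
Let $y(z)\in\cY$ and $x=z-\bar z$, so that $\|x\|_{\nu,p}\le r+1$. From
$G_i(y(z))\le0$ we get $\ell_i(z)\le-R_i(x)$. Therefore
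\begin{equation}\label{eq:dual}
\varphi\big(V_L(y(z))\big)\le\val(\bar z)+\beta\ip{g_0}{x}
+M\Big|\sum_i\tau_iR_i(x)\Big| .
\end{equation}
For $2\le d\le q+1$ and $\omega\in Z^{d-1}$ define $g_\omega\in\RE^Z$ by
\[
g_\omega(\zeta)=\frac1{C_2\rho^2}\sum_i\tau_iT_{i,(\omega,\zeta)} .
\]
These vectors do not depend on $z$, and they lie in $[-1,1]^Z$ by~\eqref{eq:T}. Let
$\omega$ have law $\nu^{\otimes(d-1)}$. By H\"older's inequality, the part of degree
$d$ of $\sum_i\tau_iR_i(x)$ has modulus
\[
C_2\rho^2\Big|\EE\Big[\ip{g_\omega}{x}\prod_{e<d}x_{\omega_e}\Big]\Big|
\le C_2\rho^2(r+1)^{q}\big(\EE\ip{g_\omega}{x}^r\big)^{1/r}.
\]
Apply Lemma~\ref{lem:select} for each of the $q$ values of $d$. Let $\cG(\bar z)$
consist of the resulting tests, a rounding of $g_0$, and the negatives of all of
these. Write $\Theta=\max_{g\in\cG(\bar z)}\ip{g}{x}$. The second term on the right
of~\eqref{eq:dual} is at most $\beta(\Theta+(r+1)/k)$, and the third is at most
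$\beta(\Theta+4(r+1)/k)$.
\end{proof}

\subsection{Algorithm}

Algorithm~\ref{alg:main} explores a tree whose nodes are vectors $w\in\RE^Z$. The
anchor of $w$ is $w^{r-1}$. Since $\|w^{r-1}\|_{\nu,p}=\|w\|_{\nu,r}^{r-1}$, it is a
valid anchor exactly when $(\sum_\zeta\nu_\zeta w_\zeta^r)^{r-1}\le r^r$. This can be
checked in rational arithmetic.

\begin{algorithm}[ht]
\caption{Over-approximation with prescribed slack.}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $L=\lceil64q^5\Lambda^2\lceil\Gamma\rceil/(\xi\rho^2)\rceil$,
$k=\lceil2(5r+7)C_3/\xi\rceil$ and $\eta=1/(3r^2k)$.
\STATE Compute $\nu$ and $y^\circ$ by Proposition~\ref{prop:ball}, and create the
root $w=0$.
\FOR{each node $w$ with $\|w\|_{\nu,r}^{r-1}\le r$}
\STATE Compute $\val(w^{r-1})$ and $\cG(w^{r-1})$ by Proposition~\ref{prop:lp}.
\STATE If the depth of $w$ is below $6r^2k^2$, create the children $w+\eta g$ for
$g\in\cG(w^{r-1})$.
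\ENDFOR
\STATE Let $\val^*$ be the largest value found, and let $(v,a)$ be the
corresponding pair from Proposition~\ref{prop:lp}(a).
\RETURN $U=\val^*+3\xi\rho^2/4$, the point $v$, and an admissible $\kappa$ with cell
integrals $a$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:search}
For every $z$ with $\|z\|_{\nu,p}\le1$, the algorithm processes a node whose anchor
$\bar z$ satisfies $\max_{g\in\cG(\bar z)}\ip{g}{z-\bar z}\le1/k$.
\end{lemma}

\begin{proof}
Consider the potential $\Psi(w)=\frac1r\|w\|_{\nu,r}^r-\ip{w}{z}$. We have
$\Psi(0)=0$, and Young's inequality gives $\Psi\ge-1/p>-1$. If $\Psi(w)\le0$, then
$\|w\|_{\nu,r}^r\le r\|w\|_{\nu,r}$ by H\"older's inequality. Such a node is
therefore processed.

Let $\Psi(w)\le0$, let $\bar z=w^{r-1}$ and let $g$ be a test. Taylor's formula
gives
\[
\Psi(w+\eta g)\le\Psi(w)-\eta\ip{g}{z-\bar z}
+\frac{r-1}2\,\eta^2\sum_\zeta\nu_\zeta(|w_\zeta|+\eta)^{r-2}.
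\]
The last sum is at most $(r^{1/(r-1)}+\eta)^{r-2}\le r(1+\eta)^r\le3r$. If
$\ip{g}{z-\bar z}>1/k$, it follows that
\[
\Psi(w+\eta g)\le\Psi(w)-\frac\eta k+\frac32r^2\eta^2=\Psi(w)-\frac1{6r^2k^2}.
\]
Start at the root and follow such a test for as long as the current list contains
one. Since $\Psi>-1$, this stops after fewer than $6r^2k^2$ steps.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $y(z)$ maximize $\varphi\circ V_L$ on $\cY$. Apply
Proposition~\ref{prop:lp}(b) at the node provided by Lemma~\ref{lem:search}. This
gives
\[
\max_{y\in\cY}\varphi(V_L(y))\le\val^*+\beta\,\frac{5r+7}k\le\val^*+\xi\rho^2/2 .
\]
By the choice of $L$, the error in Proposition~\ref{prop:euler}(c) is at most
$\xi\rho^2/4$. Hence $\sup_{\cR(\hat t)}\varphi\le U$. By
Proposition~\ref{prop:lp}(a), the returned pair satisfies
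\[
\varphi(V^{v,\kappa}(\hat t))\ge\val^*-\xi\rho^2/4=U-\xi\rho^2 .
\]

The tree has depth at most $6r^2k^2$, and each node has at most $2+2qk^{2r^2}$
children. As $k\le C/\xi$, there are at most $\exp(C\xi^{-2}\log\xi^{-1})$ nodes.
The entries of a node are multiples of $\eta/k$ of modulus at most $2k$. Those of
an anchor therefore have $O(r\log k)$ bits at every depth. Finally
$L\le C/(\xi\rho^2)$, so by Proposition~\ref{prop:lp} each node takes time
$k^C(N/\rho)^c$. This proves~\eqref{eq:time}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(a) By Proposition~\ref{prop:euler}(a), each $\cE_B$ is $8q^2\Lambda/T$-Lipschitz.
Divide $[0,T]$ into $\lceil32q^2\Lambda/(\xi\rho^2)\rceil$ equal intervals, so that
$\cE_B$ varies by at most $\xi\rho^2/4$ on each. At each right endpoint apply the
theorem to $\pm V_B$ with accuracy $\xi/8$. Approximate the nominal solution there
within $\xi\rho^2/8$ by a rounded Euler scheme. This determines $\cE_B$ at the
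endpoint within $\xi\rho^2/4$. On the interval, let $\eps_B$ be this estimate plus
$\xi\rho^2/2$.

(b) Let $\varphi$ be minus the distance to $\mathcal B$. If $U<0$, no reachable
point lies in $\mathcal B$. Otherwise the returned trajectory ends within
$\xi\rho^2$ of $\mathcal B$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now evaluate the dependence of~\eqref{eq:time} on $\xi$ and the role of shared
parameters. We use the following consequence of Dinur's PCP theorem of nearly
linear length~\cite{Di} and the linear-size reduction from MAX-3SAT to
MAX-CUT~\cite{PY}; a similar starting point is used in~\cite{FLP}.

\begin{quote}
There are $\eta_0>0$ and a polynomial-time map from 3CNF formulas with $m$ clauses
to pairs of a loopless multigraph with $n\le m(\log m)^{O(1)}$ edges and an integer
$n^*\le n$. The size $\mathrm{MC}$ of a maximum cut is at least $n^*$ if the formula
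is satisfiable, and at most $n^*-\eta_0n$ otherwise.
\end{quote}

\begin{theorem}\label{thm:lower}
Fix a rational $\rho\in(0,1]$ and let $T=1$. Consider mass-action ANs with constant
nominal rates, a known positive initial condition and an uncertainty of relative
size $\rho$. The task is to compute $\sup_{V\in\cR(1)}V_O$ within $\xi\rho^2$ for a
given state $O$.
\begin{itemize}
\item[(a)] Let $0<b<2$. Suppose that the task can be solved in time
$\exp(O(\xi^{-b}))N^{O(1)}$ for networks of degree $2$ and activity $1$ with only
private parameters. Then 3SAT with $m$ clauses can be decided in time
$\exp(O(m^{b'}))$ for every $b'>b/2$.
\item[(b)] For some constant $\xi>0$, the task is NP-hard for networks of degree
$1$ with $\lambda(J)\le3$ and an unrestricted number of shared parameters.
\end{itemize}
\end{theorem}

Part (a) is a lower bound under the assumption that 3SAT has no
$\exp(O(m^{b'}))$ algorithm with $b'<1$. It does not use the exponential time
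hypothesis; see~\cite{SH} for assumptions of this kind and their status.

\begin{proof}
Both constructions use a sign that flips from $-$ to $+$ at rate $\kappa$ and back
at rate $\kappa'$, where $\kappa,\kappa'\in[1-\rho,1+\rho]$. Starting from zero, its
mean $x\in[-1,1]$ solves
\[
\dot x=-2x+(\kappa-1)(1-x)-(\kappa'-1)(1+x).
\]
The last two terms together have modulus at most $2\rho$, so
\begin{equation}\label{eq:sign}
|x(t)|\le\rho(1-e^{-2t}).
\end{equation}
Constant extreme parameters attain equality for all $t$, with either sign. Take the
multigraph above, delete its isolated vertices and orient its edges.

(a) We first turn the cut problem into a bilinear one, using signs of limited
independence as in~\cite{AN}. For every $\epsilon>0$ there are $k_0$ and $s_0$ such
that any sum $\Sigma$ of $s\ge s_0$ uniform, $k_0$-wise independent signs satisfies
\begin{equation}\label{eq:clt}
\big|\EE|\Sigma|-\sqrt{2s/\pi}\big|\le\epsilon\sqrt s .
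\end{equation}
Otherwise there would be counterexamples with $k_0,s\to\infty$. Along them, every
moment of $\Sigma/\sqrt s$ tends to the Gaussian moment, so $\Sigma/\sqrt s$
converges in law. Its second moment is one, so $\EE|\Sigma|/\sqrt s$ tends to
$\sqrt{2/\pi}$, a contradiction. For $s<s_0$ the left side of~\eqref{eq:clt} is at
most $\sqrt{s_0}$.

Fix $\epsilon=\eta_0/30$. In polynomial time one can construct a multiset $\Omega$
of sign vectors on the edges whose uniform law is $k_0$-wise independent with
uniform marginals~\cite{ABI}. For a vertex $i$ and $\omega\in\Omega$ put
\[
m_i=\frac{\deg i}{2n},\qquad
H_{\omega i}=\frac1{\deg i}\Big(\sum_{e\text{ leaves }i}\omega_e
-\sum_{e\text{ enters }i}\omega_e\Big)\in[-1,1].
\]
Let $\|H\|$ be the maximum of $\EE_\omega\sum_im_iH_{\omega i}x_iy_\omega$ over
$|x_i|,|y_\omega|\le1$. It is attained at sign vectors. For a sign vector $x$, the
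number $n\sum_im_iH_{\omega i}x_i$ is a signed sum of $\omega_e$ over the edges cut
by $x$. Hence~\eqref{eq:clt} gives
\[
\Big|\sqrt n\,\|H\|-\sqrt{2\,\mathrm{MC}/(\pi n)}\Big|\le\epsilon+\sqrt{s_0/n}.
\]
The values of $\sqrt{2\,\mathrm{MC}/(\pi n)}$ in the satisfiable and unsatisfiable
cases are separated by at least $\eta_0/3$. For large $n$, an estimate of $\|H\|$
within $\epsilon/\sqrt n$ therefore decides the formula.

The network has states $X_i^\pm$, $Y_\omega^\pm$, $O$ and $O'$, with initial masses
$m_i/8$, $1/(8|\Omega|)$, $1/4$ and $1/4$. The reactions
$X_i^-\rightleftharpoons X_i^+$ and $Y_\omega^-\rightleftharpoons Y_\omega^+$ have
private parameters in $[1-\rho,1+\rho]$. For signs $\sigma,\sigma'$, the pair
$X_i^\sigma+Y_\omega^{\sigma'}$ turns into $2O$ with the exact rate constant
$(1+\sigma\sigma'H_{\omega i})/2$, and into $2O'$ with the exact rate constant
$(1-\sigma\sigma'H_{\omega i})/2$. The activity is $1$.

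The $X$ states and the $Y$ states each have total mass $u(t)=1/(4+t)$, and each of
these states is consumed by the pair reactions at rate $u(t)$ per unit mass. Thus
$X_i^\pm$ has mass $um_i(1\pm x_i)/2$ and $Y_\omega^\pm$ has mass
$u(1\pm y_\omega)/(2|\Omega|)$, where $x_i$ and $y_\omega$ are separately controlled
means as in~\eqref{eq:sign}. It follows that
\[
\dot V_O=u^2\Big(1+\EE_\omega\sum_im_iH_{\omega i}x_iy_\omega\Big),\qquad
\sup_{\cR(1)}V_O=\frac3{10}
+\rho^2\|H\|\int_0^1\Big(\frac{1-e^{-2t}}{4+t}\Big)^2dt .
\]
So an accuracy $\xi$ of order $n^{-1/2}$ decides the formula. The assumed algorithm
does this in time $\exp(O(n^{b/2}))$, and $n\le m(\log m)^{O(1)}$.

(b) For each edge $e=(i,i')$ take four states $(e,\sigma,\sigma')$, each of mass
$1/(8n)$. Add $O$ and $O'$, each of mass $1/4$. Every vertex has two flip parameters
in $[1-\rho,1+\rho]$. The sign $\sigma$ flips with those of $i$, and $\sigma'$ with
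those of $i'$. At rate one, the state moves to $O$ if $\sigma\ne\sigma'$ and to $O'$
otherwise. Then $\lambda(J)=3$, and the mass of $(e,\sigma,\sigma')$ is
$e^{-t}(1+\sigma x_i)(1+\sigma'x_{i'})/(8n)$. Therefore
\[
\dot V_O=\frac{e^{-t}}{4n}\sum_{(i,i')}(1-x_ix_{i'}).
\]
This expression is affine in each $x_i$, so~\eqref{eq:sign} yields
\[
\sup_{\cR(1)}V_O=\frac{2-e^{-1}}4+\frac{\rho^2}4\Big(\frac{2\,\mathrm{MC}}n-1\Big)
\int_0^1e^{-t}(1-e^{-2t})^2dt .
\]
A sufficiently small constant $\xi$ decides the formula.
\end{proof}

\section{Discussion}\label{sec:disc}

Both~\cite{T} and the present technique reduce a nonlinear reachability problem to
a family of linear ones. In~\cite{T}, the concentrations that enter the rates become
new, independent uncertainties, which causes the first-order loss of
Section~\ref{sec:idea}. Our programs keep the full linearization, so only a
second-order remainder is left. The search reduces its effect below $\xi\rho^2$. It
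does not locate an optimal flux in norm. It only makes a guess agree with that flux
on the tests produced at the guess, which is why the size of the tree does not
depend on the dimension.

The result has limits. The rates must be polynomial, whereas the soundness theorem
of~\cite{T} is stated for analytic rates. The slack is absolute and is measured
relative to a total mass of one, so it says little about a single state of very
small mass. The constant $C$ in~\eqref{eq:time} obtained from our proof is
exponential in $\Lambda$. The guarantee therefore concerns large networks of bounded
activity, and not long horizons or stiff rates. For instance, the benchmark
of~\cite{T} adds mass with every class, so its activity grows with the number of
classes. We have not implemented the algorithm and make no claim about its practical
speed.

\section{Conclusion}\label{sec:concl}

For polynomial agent networks of bounded degree and activity, reachable sets can be
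over-approximated with slack $\xi\rho^2$ in deterministic time
$\exp(O(\xi^{-2}\log\xi^{-1}))$ times a fixed polynomial in the input size and
$1/\rho$. Under the stated hypothesis on 3SAT, the exponent of $\xi^{-1}$ is
optimal. It remains open whether the logarithm can be removed, and whether stability
of the nominal dynamics can replace the bound on the time horizon.

\end{document}
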